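# Primary frequency regulation with on-off loads and no communication: global convergence and optimality bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-off loads can support primary frequency control, but hysteresis on the local frequency may produce limit cycles. Kasis, Monshizadeh and Lestas removed these cycles by supplying every load with the aggregate demand. With a central ranking of the loads, they obtained a steady state cost within $d^2/(2\mathcal D)$ of the optimum, where $d$ is the largest load and $\mathcal D$ is the total droop and damping. This paper shows, for the same linearized lossless model, that neither the demand signal nor the ranking is needed. We propose a scheme in which each load measures only its own bus frequency, and prove that from every initial condition the loads switch finitely often and the network converges to an equilibrium. If the controllers are initialized alike and the line angles stay within a known bound, the limiting cost is within $(1+\delta)d^2/(8\mathcal D)$ of the optimum, for any prescribed $\delta\in(0,1]$. The constant $1/8$ is optimal among local policies that stop switching whenever their input converges. Without the two conditions, the scheme guarantees $(1+\delta)nd^2/(2\mathcal D)$ for $n$ loads. If either condition is dropped, no local policy guarantees less than $\lfloor n/2\rfloor d^2/\mathcal D$ over exponentially convergent demands. Finally, when the aggregate demand and all load data are available, any positive optimality gap can be guaranteed from all initial conditions.

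## I. Introduction

**Motivation and literature review:** Controllable loads react quickly to a power imbalance, which makes them attractive for primary frequency control. When their demand can vary continuously, no communication is required. The steady state frequency acts as the multiplier of the power balance constraint, and local feedback leads to an optimal allocation [2].

Many loads can only be on or off. In secondary control the frequency returns to its nominal value, and decentralized hysteresis is then compatible with convergence [3]. In primary control the loads may contribute at steady state. As Kasis, Monshizadeh and Lestas observed in [1], hysteresis can then destroy equilibria or create limit cycles. Their remedy selects the operating mode of each load from the aggregate demand, which is either broadcast or evaluated by a distributed scheme. With thresholds computed from a ranking of all loads, they prove convergence to allocations that are $\epsilon$-optimal for a mixed-integer problem, with $\epsilon=d^2/(2\mathcal D)$ [1, Theorems 4 and 5].

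Kasis, Timotheou and Polycarpou [4] later studied the corresponding problem in secondary control. They use demand measurements and a central coordinator, and obtain $\epsilon$ slightly above $3d^2/2$ divided by the aggregate droop. The assignment of frequency thresholds to an ensemble of devices by priority is considered in [5]. We know of no earlier scheme for on-off loads that attains a gap of order $d^2/\mathcal D$ from local frequency alone.

For continuous units, Zhang and Modiano [6] showed that decentralized integral control can be nearly optimal, and Weitenberg et al. [7] analyzed decentralized leaky integrators. We borrow from this line of work the observation that integrals of bus frequencies differ only by phase angles.

**Contribution:** This paper replaces the demand signal of [1] by a local average of the frequency. Each load keeps a fast hysteresis for transient support, and adds a slow hysteresis driven by this average. All slow relays have the same width, and the averages at different buses are close. The loads therefore switch in order of cost, although none of them knows its rank.

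The results are as follows.

1. Using local frequency only, the loads switch finitely often and the network converges. This holds for all initial conditions and all bounded demands that differ from a constant by an integrable function (Theorem 1).
2. With a common initialization and bounded line angles, the limit is $\epsilon$-optimal with $\epsilon=(1+\delta)d^2/(8\mathcal D)$, almost four times smaller than in [1]. Without these conditions, which [1] does not need, we obtain $\epsilon=(1+\delta)nd^2/(2\mathcal D)$ (Theorem 2).
3. Up to the factor $1+\delta$, the first bound is optimal among local policies that stop switching when their input converges. For even $n$, the second is optimal among all local policies as soon as either condition is dropped (Theorem 3).
4. With the information used in [1], $\epsilon=\delta d^2/\mathcal D$ is attainable from all initial conditions, at a computational cost polynomial in $n$ and $1/\delta$ (Theorem 4).

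**Paper structure:** Section II gives the network model. Section III presents the control scheme and its convergence properties. Section IV studies the resulting power allocation, and Section V shows how the attainable gap depends on the available information. Section VI concludes. All proofs are in the Appendix.

### A. Notation

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\mathbf e_j$ is the $j$-th unit vector. The oscillation $\operatorname{osc}\psi$ of a real function on an interval is its supremum minus its infimum. Binary signals are right-continuous and piecewise constant.

## II. Network model

We use the linearized lossless model of [1]. The network is a connected, arbitrarily oriented graph $(N,E)$ with $N=\{1,\dots,n\}$. For $(i,j)\in E$ and $j\in N$,

$$
\begin{aligned}
\dot\eta_{ij}&=\omega_i-\omega_j,\\
M_j\dot\omega_j&=-p^L_j+p^M_j-\bar d_j\sigma_j-A_j\omega_j-\sum_{k:(j,k)\in E}B_{jk}\eta_{jk}+\sum_{i:(i,j)\in E}B_{ij}\eta_{ij},\\
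\tau_j\dot p^M_j&=-p^M_j-\alpha_j\omega_j .
\end{aligned}\tag{1}
$$

Here $\eta_{ij}$ is the angle across a line, $\omega_j$ the frequency deviation and $p^M_j$ the mechanical power. The on-off load at bus $j$ has magnitude $\bar d_j$ and state $\sigma_j\in\{0,1\}$. The constants $M_j,A_j,B_{ij},\tau_j,\alpha_j,\bar d_j$ are positive. We write $x=(\eta,\omega,p^M)$.

In [1] the frequency-independent demand $p^L$ is constant. We call $p^L$ *admissible* if it is bounded and measurable, and $\tilde p^L=p^L-p^{L,*}$ is integrable on $[0,\infty)$ for some constant $p^{L,*}$. This includes any finite sequence of step changes. Throughout the paper,

$$
\mathcal D=\sum_{j\in N}(\alpha_j+A_j),\qquad d=\max_{j\in N}\bar d_j,\qquad a=\frac d{\mathcal D},\qquad P=-\mathbf 1^Tp^{L,*}.
$$

If $\sigma$ is held constant, the steady state frequency at every bus is

$$
\Omega(\sigma)=\frac{P-\bar d^T\sigma}{\mathcal D}.\tag{2}
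$$

Thus $a$ is the largest steady state frequency change that one load can cause.

## III. A communication-free scheme for hysteretic loads

A *relay* with input $v$ and thresholds $v^0<v^1$ is a binary state $q$ with the following behavior. It may remain at $0$ only while $v\le v^1$, and at $1$ only while $v\ge v^0$. It may jump from $0$ to $1$ only when $v\ge v^1$, and from $1$ to $0$ only when $v\le v^0$. We write $q\in\mathcal R(v;v^0,v^1)$.

The proposed controller at bus $j$ is

$$
\begin{aligned}
&T_j\dot y_j=\omega_j-y_j,\qquad \dot T_j=\kappa,\\
&s_j\in\mathcal R(y_j;\gamma_j-h,\gamma_j+h),\qquad f_j\in\mathcal R(\omega_j;\omega^0_j,\omega^1_j),\\
&\sigma_j=\max\{s_j,f_j\}.
\end{aligned}\tag{3}
$$

The fast relay $f_j$ is the hysteresis used in [1], [3]. It turns the load on, without delay, whenever $\omega_j>\omega^1_j$. The slow relay $s_j$ decides whether the load contributes at steady state.

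We consider two versions of the filter.

- For $\kappa=0$, all $T_j$ equal a common parameter $T>0$, and $y_j$ is the output of a time-invariant low-pass filter.
- For $\kappa=1$, $T_j$ is a local clock with $T_j(0)>0$, and $y_j$ is a running average of $\omega_j$.

### A. Controller design

**Design Condition 1.** *There is $g>0$ such that*

$$
|\gamma_i-\gamma_j|\ge g\ \ (i\ne j),\qquad 2h\ge a+g,\qquad \omega^1_j>\omega^0_j>\gamma_j+h\ \ (j\in N).
$$

The first inequality prevents several loads from acting as one large load. The second makes each slow relay wider than the frequency step that it causes; compare the condition for existence of equilibria in [1, Theorem 2]. The third places the fast band above the slow one. The width of the fast band is arbitrary.

### B. Hybrid system description

We regard (1), (3) as a hybrid system [9] with input $p^L$. The state may flow while every relay is allowed to remain at its value. A jump flips one relay that is allowed to jump, and leaves all other states unchanged. A relay at a threshold may have both options, and our results apply to all resulting solutions. By a solution we mean a maximal solution. The value of a relay at time $t$ is its value after all jumps at that time.

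**Proposition 1.** *For every admissible demand and every initial condition, (1), (3) has a solution. Every solution is defined for all $t\ge0$ and has bounded $x$ and $y$. Along each solution, the time between consecutive jumps of any one relay has a positive lower bound.*

### C. Stability of hybrid system

Let $K$ be the constant of Lemma 1 in the Appendix, which depends only on the network and the load magnitudes, and put

$$
T^*=\frac{4K}{g}\max\Big\{1,\frac1{\mathcal Dh}\Big\}.
$$

**Theorem 1.** *Let Design Condition 1 hold, and let either $\kappa=1$, or $\kappa=0$ and $T>T^*$. Then, for every admissible demand and all initial conditions, every solution of (1), (3) has finitely many jumps. The signals $\sigma$ and $s$ have the same final value $\sigma^*$, and $x$ converges to an equilibrium of (1) for $\sigma=\sigma^*$ and $p^L=p^{L,*}$. The convergence of $x$ is exponential if the demand is eventually constant.*

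Theorem 1 excludes both chattering and limit cycles. For $\kappa=1$, the only network information it requires is an upper bound on $a$.

## IV. Optimal power allocation with hysteretic loads

### A. Optimal supply and hybrid load control problem

Given cost coefficients $c_j>0$ and $c^d_j>0$, the allocation problem of [1] is

$$
\begin{aligned}
\min_{p^M,\,d^u,\,\sigma}\quad&\sum_{j\in N}\Big(\frac{c_j}2(p^M_j)^2+c^d_j\sigma_j+\frac{(d^u_j)^2}{2A_j}\Big)\\
\text{subject to}\quad&\sum_{j\in N}(p^M_j-d^u_j-p^{L,*}_j)=\bar d^T\sigma,\qquad\sigma\in\{0,1\}^n .
\end{aligned}\tag{4}
$$

As in [1, Theorem 5], we assume from now on that $\alpha_j=1/c_j$. For fixed $\sigma$, the minimizer in (4) is then $p^M_j=-\alpha_j\Omega(\sigma)$, $d^u_j=A_j\Omega(\sigma)$. These are the equilibrium values of the generation and of the frequency-dependent demand $A_j\omega_j$ in (1). The cost of that equilibrium is

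$$
J(\sigma)=\frac{\mathcal D}2\Omega(\sigma)^2+\sum_{j\in N}r_j\bar d_j\sigma_j,\qquad r_j=\frac{c^d_j}{\bar d_j}.
$$

We call $r_j$ the unit cost of load $j$. An equilibrium with load state $\sigma^*$ is *$\epsilon$-optimal* if $J(\sigma^*)\le\min_\sigma J(\sigma)+\epsilon$.

### B. Controller design for convergence and optimality

Each load centers its slow relay near its own unit cost. As in [4], ties are broken by a small perturbation. Here it is computed locally from the bus number.

**Design Condition 2.** *Given $\delta\in(0,1]$ and $\bar\eta>0$, let*

$$
g=\frac{\delta a}{7n^2},\qquad h=\frac{a+g}2,\qquad T>\frac{2(n-1)\bar\eta}{g}.
$$

*Let $\gamma_j$ be a point of $\{g(j+nk):k\in\mathbb Z\}$ nearest to $r_j$, and let $\omega^1_j>\omega^0_j>\gamma_j+h$. If $\kappa=0$, let also $T>T^*$.*

The $\gamma_j$ are distinct multiples of $g$, so Design Condition 1 holds. Load $j$ needs its own number and unit cost, and the common constants $n,g,h,T$. None of these constants depends on the demand or on any load cost.

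### C. Stability and optimality of hybrid system

We refer to two conditions on a solution.

**(C1)** The controllers start from $T_j(0)=T$, $y_j(0)=0$ and $s_j(0)=0$, for all $j\in N$.

**(C2)** The line angles satisfy $|\eta_{ij}(t)|\le\bar\eta$ for all $(i,j)\in E$ and $t\ge0$.

The following is the main result of the paper.

**Theorem 2.** *Let Design Condition 2 hold, let $\alpha_j=1/c_j$ for all $j\in N$, and let the demand be admissible. Then every solution of (1), (3) has finitely many jumps, and $x$ converges to an equilibrium. This equilibrium is $\epsilon$-optimal for (4) with*

*(a) $\displaystyle\epsilon=(1+\delta)\frac{d^2}{8\mathcal D}$, if the solution satisfies (C1) and (C2);*

*(b) $\displaystyle\epsilon=(1+\delta)\frac{nd^2}{2\mathcal D}$, in all cases.*

**Remark 1.** Condition (C2) quantifies the small-angle assumption from which (1) is derived. For instance, $\bar\eta=\pi/2$ covers every trajectory for which the linearization is meaningful. The choice of $T$ is not circular. The plant is stable and $\sigma$ is bounded, so for bounded sets of initial states and demands one value of $\bar\eta$ is valid for all switching signals. Condition (C1) is imposed only once, and no reset is needed between disturbances.

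**Remark 2.** The scheme pays for the absence of communication with time. The worst-case value of $T$ is of order at least $n^3\bar\eta/(\delta a)$, and the fast relays may cycle until the slow ones have settled. For $\kappa=1$ the slow relays also respond more slowly as the clocks advance. The transient support is not filtered, but its lower threshold must exceed roughly $r_j+a/2$, whereas [1] uses $\omega^0_j=r_j$.

## V. Information and attainable optimality

### A. Lower bounds for local policies

Fix the network and the load magnitudes.

**Definition 1.** A *local policy* assigns to each bus $j$ and each unit cost $r_j>0$ a causal deterministic system with input $\omega_j$, output $\sigma_j$ and a designated initial state. Its state is arbitrary and includes any clock that it uses. Thus, restarting from the state reached at some time, with the remaining input, reproduces the remaining output. The system may depend on the network and on all magnitudes, but not on the demand or on the costs of other loads. We require closed-loop solutions from the designated states to exist for all $t\ge0$.

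The policy is *non-probing* if, from the designated state, its output is eventually constant whenever its input converges.

For a general policy, (C1) means that each controller starts from its designated state. A policy *guarantees $\epsilon$* under given conditions if the following holds for all positive load costs, all admissible demands and all initial conditions: along every solution that satisfies the given conditions, $\sigma$ is eventually constant and the limit is $\epsilon$-optimal.

Scheme (3) under Design Condition 2, with locally chosen fast thresholds and relays that jump as soon as they may, is a non-probing local policy.

Let $\bar\eta_0$ be the supremum of $|\eta_{ij}(t)|$ in (1) over all lines, times and switching signals, when $x(0)=0$ and $p^L=0$. It is finite and scales linearly with the load magnitudes. The requirement $\bar\eta\ge\bar\eta_0$ below says that switching alone cannot violate (C2).

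**Theorem 3.** *Let $n\ge2$ and $\bar\eta\ge\bar\eta_0$, with $\bar\eta>0$.*

*(a) Let $\bar d_1=d$ and $\bar d_2=d/2$. If a non-probing local policy guarantees $\epsilon$ under (C1) and (C2), then $\epsilon\ge d^2/(8\mathcal D)$.*

*(b) Let $\bar d_j=d$ for all $j\in N$. If a local policy guarantees $\epsilon$ under (C1) alone, or under (C2) alone, then $\epsilon\ge\lfloor n/2\rfloor d^2/\mathcal D$.*

Part (b) shows that both conditions in Theorem 2(a) are needed for a bound independent of $n$. Its proof uses demands that converge exponentially but need not be constant. Part (a) makes no claim about policies that keep switching in order to signal to other loads.

### B. Allocation with aggregate demand measurements

The lower bounds concern local information. When $P$ and all load data are available, as in [1], the gap can be made arbitrarily small. This follows by combining our stability argument with rounding and dynamic programming, a classical technique for knapsack problems [10].

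**Theorem 4.** *Let the demand be constant, $\alpha_j=1/c_j$ and $\delta\in(0,1]$. From $P$, $\mathcal D$ and the load magnitudes and costs, one can compute in $O(n^3/\delta)$ arithmetic operations a vector $s\in\{0,1\}^n$ with the following property. Let $\sigma_j=\max\{s_j,f_j\}$, where*

$$
f_j\in\mathcal R(\omega_j;\omega^0_j,\omega^1_j),\qquad \omega^1_j>\omega^0_j>r_j+\frac{\bar d_j}{2\mathcal D}.
$$

*Then, for all initial conditions, every solution has finitely many jumps and converges exponentially to an equilibrium that is $\epsilon$-optimal with $\epsilon=\delta d^2/\mathcal D$.*

## VI. Conclusion

We have shown that, in the linearized lossless model, on-off loads can take part in primary frequency control using only their local frequency, with finitely many switches and global convergence. With a common initialization and bounded line angles, the optimality gap is almost four times smaller than the one obtained in [1] from aggregate demand measurements. Lower bounds show that this constant is optimal for non-probing local policies, and that neither condition can be removed. The analysis assumes exact frequency measurements and leads to long averaging times. Measurement bias, shorter averaging times and tests on detailed network models are not addressed here.

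## Appendix

We begin with some properties of the plant. Let $H$ be the incidence matrix, so that $\dot\eta=H^T\omega$, and let $B=\operatorname{diag}(B_{ij})$. The line terms in (1) are $-HB\eta$. We have $\mathbb R^{|E|}=\operatorname{Im}H^T\oplus\ker(HB)$. The component of $\eta$ in $\ker(HB)$ is constant and does not affect the other variables. Put $X=\operatorname{Im}H^T\times\mathbb R^{2n}$, and define the usual energy and dissipation functions

$$
V(x)=\frac12\sum_{(i,j)\in E}B_{ij}\eta_{ij}^2+\frac12\sum_{j\in N}\Big(M_j\omega_j^2+\frac{\tau_j}{\alpha_j}(p^M_j)^2\Big),\qquad
W(x)=\sum_{j\in N}\Big(A_j\omega_j^2+\frac{(p^M_j)^2}{\alpha_j}\Big).
$$

For $p^L=0$ and $\sigma=0$ we have $\dot V=-W$. A trajectory in $X$ with $W\equiv0$ has $\omega=p^M=0$ and $HB\eta=0$, hence $\eta=0$. By LaSalle's principle, the linear system is exponentially stable on $X$.

It follows that for each $s\in\{0,1\}^n$ there is a unique equilibrium $x^s\in x(0)+X$ for $\sigma=s$ and $p^L=p^{L,*}$. Its frequency is $\Omega(s)$. The difference $\tilde x=x-x^s$ is the state of an exponentially stable linear system with inputs $\bar d_j(\sigma_j-s_j)+\tilde p^L_j$. This has two consequences.

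**(P1)** For any switching signal and admissible demand, $x$ and $\dot x$ are bounded. Moreover $\limsup_{t\to\infty}\|x-x^s\|<R$ for all $s$, where $R$ depends only on the network and the magnitudes.

**(P2)** If $\sigma-s$ is integrable, then $x\to x^s$. The convergence is exponential if eventually $\sigma=s$ and $p^L=p^{L,*}$.

The next lemma contains the two estimates behind Theorem 1. Part (b) limits the extent to which loads that are on only at frequencies of at least $b$ can hold the mean frequency below $b$.

**Lemma 1.** *There is $K>0$, depending only on the network and the magnitudes, such that every trajectory of (1) with admissible demand has a time $t_0$ with the following properties.*

*(a) For each $j$ there is a locally absolutely continuous $\psi_j$ with $\omega_j=\Omega(\sigma)+\dot\psi_j$ almost everywhere and $\operatorname{osc}\psi_j\le K$ on $[t_0,\infty)$.*

*(b) Let $s\in\{0,1\}^n$, $b\in\mathbb R$ and $t_0\le t_a<t_b$. Suppose that, almost everywhere on $[t_a,t_b]$, $\sigma\ge s$ and $\omega_j\ge b$ whenever $\sigma_j>s_j$. Let $U=\int_{t_a}^{t_b}\bar d^T(\sigma-s)\,dt$, and let $\bar\Omega$ be the mean of $\Omega(\sigma)$ over $[t_a,t_b]$. Then*

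$$
U\,(b-\bar\Omega)\le K.
$$

*Proof of Lemma 1:* Choose $t_0$ such that $\|x(t)-x^s\|\le R$ for all $s$ and all $t\ge t_0$, and such that $\int_{t_0}^\infty\|\tilde p^L\|\,dt\le1$. The constants below depend only on the network and the magnitudes.

(a) Let $\theta_{ji}$ be the signed sum of the line angles along a fixed simple path from $j$ to $i$, so that $\dot\theta_{ji}=\omega_j-\omega_i$. Summing the last two equations of (1) over all buses gives

$$
\frac d{dt}\sum_i(M_i\omega_i+\tau_ip^M_i)=\mathcal D\,\Omega(\sigma)-\mathbf 1^T\tilde p^L-\sum_i(\alpha_i+A_i)\omega_i .
$$

Therefore the function

$$
\psi_j=\frac1{\mathcal D}\sum_i\Big((\alpha_i+A_i)\theta_{ji}-M_i\omega_i-\tau_ip^M_i-\int_0^t\tilde p^L_i\Big)
$$

has derivative $\omega_j-\Omega(\sigma)$. It is a fixed linear function of $x$ and $\int_0^t\tilde p^L$. The choice of $t_0$ thus bounds its oscillation by a constant $K_0$.

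(b) Put $\tilde x=x-x^s$, $u=\bar d^T(\sigma-s)$ and $\bar u=U/(t_b-t_a)\in[0,nd]$. All integrals below are over $[t_a,t_b]$. From (1) and the hypothesis,

$$
\frac d{dt}V(\tilde x)=-W(\tilde x)-\sum_j\tilde\omega_j\big(\bar d_j(\sigma_j-s_j)+\tilde p^L_j\big)\le-W(\tilde x)-(b-\Omega(s))u-\tilde\omega^T\tilde p^L .
$$

Integration gives

$$
(b-\Omega(s))U+\int W(\tilde x)\le K_1.\tag{5}
$$

Let $m=\sum_j(\tilde p^M_j-A_j\tilde\omega_j)$. The Cauchy–Schwarz inequality gives $m^2\le\mathcal D\,W(\tilde x)$. The sum of the swing equations gives

$$
m=u+\mathbf 1^T\tilde p^L+\frac d{dt}\sum_jM_j\tilde\omega_j,
$$

so $\int m\ge U-K_2$. Since $m^2\ge2\bar um-\bar u^2$,

$$
\mathcal D\int W(\tilde x)\ge2\bar u(U-K_2)-\bar uU\ge\bar uU-2ndK_2 .
$$

By (2), $\bar\Omega=\Omega(s)-\bar u/\mathcal D$. Substitution in (5) yields $U(b-\bar\Omega)\le K_1+2naK_2$. Take $K=\max\{K_0,K_1+2naK_2\}$. ∎

**Lemma 2.** *Let $T>0$ and $\kappa\in\{0,1\}$. If $(T+\kappa t)\dot v=\dot\psi-v$ on $[t_0,\infty)$, with $t_0\ge0$ and $v(t_0)=0$, then $|v|\le(\operatorname{osc}\psi)/T$ on that interval.*

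*Proof of Lemma 2:* For $\kappa=1$ we have $(T+t)v(t)=\psi(t)-\psi(t_0)$. For $\kappa=0$, integration by parts gives

$$
Tv(t)=\psi(t)-\Big(e^{-(t-t_0)/T}\psi(t_0)+\frac1T\int_{t_0}^te^{-(t-t')/T}\psi(t')\,dt'\Big).
$$

The term in parentheses is a weighted average of values of $\psi$. ∎

*Proof of Proposition 1:* If no relay may jump, then all relay inputs satisfy their constraints strictly, and the state can flow. Hence a solution can always be continued by a flow or a jump. By (P1), $x$ and $\dot x$ are bounded. By (3), so are $y$ and $\dot y$. Between two consecutive jumps of a relay, its input must cross the whole band. This takes at least the width of the band divided by the bound on the derivative of the input. Jumps therefore cannot accumulate, and every maximal solution is defined for all $t\ge0$. ∎

*Proof of Theorem 1:* Relabel the loads so that $\gamma_1<\dots<\gamma_n$. Let $s^{(k)}$ be the vector in which exactly the first $k$ loads are on, and put $\Omega_k=\Omega(s^{(k)})$ and $\beta=g/4$. Then $\gamma_{k+1}-\gamma_k\ge4\beta$ and $2h\ge a+4\beta$. We first reduce the filters to a scalar equation, then show that the slow relays settle, and finally treat the fast relays.

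**Part (a): a common scalar variable.** We claim that there are $t_1\ge t_0$, a function $z$ and a nondecreasing affine function $\Theta$ such that, on $[t_1,\infty)$,

$$
\Theta\dot z=\Omega(\sigma)-z,\qquad|y_j-z|\le\beta\ \ (j\in N),\qquad\Theta>\frac K{\mathcal D\beta h}.\tag{6}
$$

For $\kappa=0$, take $\Theta=T$ and any solution $z$ of the first equation. By Lemma 1(a), $v=y_j-z$ satisfies $T\dot v=\dot\psi_j-v$. It is the sum of a decaying exponential and a solution that vanishes at $t_0$. Lemma 2 gives $\limsup|v|\le K/T$, and (6) follows from $T>T^*$.

For $\kappa=1$, take $\Theta(t)=t$ and $z(t)=t^{-1}\int_0^t\Omega(\sigma)$. Since $\frac d{dt}(T_jy_j)=\omega_j$, Lemma 1(a) gives

$$
y_j(t)=\frac{t\,z(t)+O(1)}{T_j(0)+t}.
$$

As $z$ is bounded, $y_j-z\to0$. So (6) holds for large $t_1$.

**Part (b): the slow relays.** We prove two implications for switches after $t_1$.

*(i) If $s_k$ switches off and later on, then $\Omega_{k-1}\ge\gamma_k+h-\beta$.*

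At the first switch $z\le\gamma_k-h+\beta$, and at the second $z\ge\gamma_k+h-\beta$. Let $t_*$ be the first time between them at which $z=\gamma_k+h-\beta$. Near $t_*$ we have $y_j>\gamma_k+h-3\beta>\gamma_j+h$ for all $j<k$. These loads are then on, so $\Theta\dot z\le\Omega_{k-1}-z$. If $\Omega_{k-1}<z(t_*)$, then $z$ is strictly decreasing just before $t_*$. This contradicts the choice of $t_*$.

*(ii) If $s_k$ switches on at $t'$ and next switches off at $t''$, then $\Omega_k<z_0$, where $z_0=\gamma_k-h+2\beta$.*

For $j<k$, (6) gives $y_j-\gamma_j>y_k-\gamma_k$. The right-hand side is at least $h$ at $t'$, and at least $-h$ on $[t',t'']$. So $s_j=1$ on $[t',t'']$ for all $j<k$.

Next, $z(t')\ge\gamma_k+h-\beta>z_0$ and $z(t'')\le z_0-\beta$. Hence there is $[t_a,t_b]\subset[t',t'']$ with $z(t_a)=z_0$, $z(t_b)=z_0-\beta$ and $z_0-\beta\le z\le z_0$ in between. On this interval, $y_j\le\gamma_k-h+3\beta<\gamma_j-h$ for all $j>k$. Thus $s=s^{(k)}$ on $[t_a,t_b)$.

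If $\sigma_j>s_j$ there, then $j>k$ and $f_j=1$, so $\omega_j\ge\omega^0_j>\gamma_k+h$. Lemma 1(b) therefore applies with $b=\gamma_k+h$. Integration by parts gives

$$
\int_{t_a}^{t_b}\big(z-\Omega(\sigma)\big)=-\int_{t_a}^{t_b}\Theta\dot z=\Theta(t_a)\beta+\int_{t_a}^{t_b}\dot\Theta\,\big(z-z(t_b)\big)\ge\Theta(t_a)\beta .\tag{7}
$$

In particular $\bar\Omega\le z_0$, so $b-\bar\Omega\ge2h-2\beta\ge h$. Suppose that $\Omega_k\ge z_0$. Then $\Omega_k\ge z$ on the interval, and (7) gives

$$
U=\mathcal D\int_{t_a}^{t_b}\big(\Omega_k-\Omega(\sigma)\big)\ge\mathcal D\,\Theta(t_a)\beta .
$$

By (6), $U(b-\bar\Omega)\ge\mathcal D\,\Theta(t_a)\beta h>K$. This contradicts Lemma 1(b) and proves (ii).

Any three consecutive switches of $s_k$ contain both patterns. They would imply

$$
a\ge\frac{\bar d_k}{\mathcal D}=\Omega_{k-1}-\Omega_k>2h-3\beta\ge a+\beta,
$$

which is impossible. Each slow relay thus switches at most twice after $t_1$. Hence $s$ equals a constant $\sigma^*$ on some interval $[t_2,\infty)$ with $t_2\ge t_1$.

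**Part (c): the fast relays.** Let $N_0=\{j:\sigma^*_j=0\}$. We show that $\sigma-\sigma^*$ is integrable. This is clear if $N_0$ is empty.

Otherwise, $y_j\le\gamma_j+h$ on $[t_2,\infty)$ for each $j\in N_0$. Let $\bar\Omega(t)$ be the mean of $\Omega(\sigma)$ over $[t_2,t]$. By Lemma 1(a), it differs from the mean of $\omega_j$ by $o(1)$ as $t\to\infty$. By (3), the mean of $\omega_j$ differs by $o(1)$ from the mean of $y_j$ if $\kappa=0$, and from $y_j(t)$ if $\kappa=1$. Consequently

$$
\limsup_{t\to\infty}\bar\Omega(t)\le\min_{j\in N_0}(\gamma_j+h)<b:=\min_{j\in N_0}\omega^0_j .
$$

Lemma 1(b), applied on $[t_2,t]$ with this $b$, shows that $\int_{t_2}^t\bar d^T(\sigma-\sigma^*)$ is bounded. Since $\sigma\ge\sigma^*$ on $[t_2,\infty)$, the difference is integrable.

By (P2), $x\to x^{\sigma^*}$. Hence $\omega_j$ and $y_j$ tend to $\Omega(\sigma^*)$. Each fast relay has a convergent input, so it jumps finitely often. For $j\in N_0$ we have $\Omega(\sigma^*)\le\gamma_j+h<\omega^0_j$, so $f_j$ ends at $0$. Thus $\sigma=\sigma^*$ eventually. The last assertion follows from (P2). ∎

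The remaining proofs use the following identity. It holds for every $\lambda\in\mathbb R$, as one checks by expanding the square and using (2):

$$
J(\sigma)=\lambda P-\frac{\mathcal D}2\lambda^2+\frac{\mathcal D}2\big(\Omega(\sigma)-\lambda\big)^2+\sum_{j\in N}(r_j-\lambda)\bar d_j\sigma_j.\tag{8}
$$

Also, if $\sigma_j=0$, then

$$
J(\sigma+\mathbf e_j)-J(\sigma)=\bar d_j\Big(r_j+\frac{\bar d_j}{2\mathcal D}-\Omega(\sigma)\Big).\tag{9}
$$

*Proof of Theorem 2:* Theorem 1 gives the convergence. Put $\omega^*=\Omega(\sigma^*)$. Since $y_j\to\omega^*$ and $s=\sigma^*$ eventually,

$$
\sigma^*_j=1\ \Rightarrow\ \gamma_j\le\omega^*+h,\qquad\sigma^*_j=0\ \Rightarrow\ \gamma_j\ge\omega^*-h.\tag{10}
$$

Design Condition 2 gives $|r_j-\gamma_j|\le ng/2$, and hence

$$
\rho:=\sum_j\bar d_j|r_j-\gamma_j|\le\frac{\delta d^2}{14\mathcal D},\qquad h\le\frac a2\Big(1+\frac\delta7\Big).
$$

By (8), for every $\sigma\in\{0,1\}^n$ and every $\lambda$,

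$$
J(\sigma^*)-J(\sigma)\le\frac{\mathcal D}2(\omega^*-\lambda)^2+\sum_j(\gamma_j-\lambda)\bar d_j(\sigma^*_j-\sigma_j)+\rho.\tag{11}
$$

**Part (a).** By (C1), $v=y_i-y_j$ satisfies $(T+\kappa t)\dot v=\dot\theta_{ij}-v$ and $v(0)=0$, with $\theta_{ij}$ as in the proof of Lemma 1. By (C2), $\operatorname{osc}\theta_{ij}\le2(n-1)\bar\eta$. Lemma 2 gives $|y_i-y_j|<g$ for all $t\ge0$.

Let $\gamma_i<\gamma_j$. Then $y_i-\gamma_i>y_j-\gamma_j$ at all times. We claim that $(s_i,s_j)$ never equals $(0,1)$. Initially the pair is $(0,0)$, so consider a first time at which it equals $(0,1)$. If $s_j$ has just switched on, then $y_i-\gamma_i>h$, and $s_i$ cannot remain at $0$. If $s_i$ has just switched off, then $y_j-\gamma_j<-h$, and $s_j$ cannot remain at $1$. This proves the claim.

Thus every load that is on in $\sigma^*$ has a smaller $\gamma_j$ than every load that is off. Let

$$
\lambda=\max\big(\{\omega^*-h\}\cup\{\gamma_j:\sigma^*_j=1\}\big).
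$$

By (10), $|\lambda-\omega^*|\le h$. Moreover $\gamma_j\le\lambda$ if $\sigma^*_j=1$, and $\gamma_j\ge\lambda$ if $\sigma^*_j=0$. Every term of the sum in (11) is then nonpositive, so

$$
J(\sigma^*)-\min J\le\frac{\mathcal Dh^2}2+\rho\le\frac{d^2}{8\mathcal D}\Big[\Big(1+\frac\delta7\Big)^2+\frac{4\delta}7\Big]\le(1+\delta)\frac{d^2}{8\mathcal D}.
$$

**Part (b).** Take $\lambda=\omega^*$ in (11). By (10), each term of the sum is at most $hd$. Hence $J(\sigma^*)-\min J\le nhd+\rho\le(1+\delta)nd^2/(2\mathcal D)$. ∎

*Proof of Theorem 3:* For each $j\in N$, $r>0$ and $w\in\mathbb R$, we fix a closed-loop solution, called the *test* $(j,r,w)$, with the following data.

- The demand is $p^L_i=-(\alpha_i+A_i)w$ for all $i$, so that $P=\mathcal Dw$.
- The plant starts from $\eta=0$, $\omega_i=w$, $p^M_i=-\alpha_iw$, and the controllers start from their designated states.
- Load $j$ has unit cost $r$, and all other loads have $c^d_i>\mathcal Dw^2/2+\epsilon$.

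The initial plant state is an equilibrium for $\sigma=0$. By linearity all line angles are bounded by $\bar\eta_0$, so the test satisfies both (C1) and (C2). Its load state is therefore eventually constant and $\epsilon$-optimal. Since $J(0)=\mathcal Dw^2/2$, all loads other than $j$ end off. The frequencies tend to $w$ if load $j$ ends off, and to $w-\bar d_j/\mathcal D$ if it ends on. The frequencies and their derivatives are bounded and converge exponentially.

**Part (a).** Take any $r>0$, and let $(x,\sigma)$ be the test $(1,r,r+a/2)$. Its limiting frequency satisfies $|\omega^*-r|=a/2$.

Now change the unit cost of load 2 to $r$. Let $\sigma'_2$ be the output of its new controller for the same input $\omega_2(\cdot)$. The policy is non-probing, so $\sigma'_2$ eventually equals some $q\in\{0,1\}$. Replace $p^L_2$ by

$$
p^L_2+\frac d2(\sigma_2-\sigma'_2).
$$

This demand is bounded and eventually constant. With it, the same trajectory $x$, together with $\sigma'_2$ in place of $\sigma_2$, is a closed-loop solution for the new costs. It satisfies (C1) and (C2).

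The new value of $P$ is $\mathcal Dr+(1+q)d/2$. Let $\sigma^\circ=\mathbf e_2$ if $q=0$, and $\sigma^\circ=\mathbf e_1$ if $q=1$. Then $\Omega(\sigma^\circ)=r$. Apply (8) with $\lambda=r$. The last sum vanishes both for $\sigma^\circ$ and for the final load state, since they involve only loads 1 and 2. Hence

$$
\epsilon\ge\frac{\mathcal D}2(\omega^*-r)^2=\frac{d^2}{8\mathcal D}.
$$

**Part (b).** By (9), load $j$ ends on in the test $(j,r,w)$ if $r<w-a/2-\epsilon/d$, and ends off if $r>w-a/2+\epsilon/d$. For $w>a/2+\epsilon/d$, let $\nu_j(w)$ be the supremum of those $r$ for which it ends on. Then

$$
|\nu_j(w)-w+a/2|\le\epsilon/d.\tag{12}
$$

Fix such a $w$, and disjoint sets $N_1,N_2\subset N$ of size $\lfloor n/2\rfloor$. We choose one test for each load.

- For $j\in N_1$, choose $r_j$ arbitrarily close to $\nu_j(w+a)$ such that load $j$ ends on in the test $(j,r_j,w+a)$.
- For $j\notin N_1$, choose $r_j$ slightly above $\nu_j(w)$, so that load $j$ ends off in the test $(j,r_j,w)$.

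Let $(\omega_j,\sigma_j)$ be the input and output of controller $j$ in its own test. All these inputs converge to the same value $w$.

We assemble these signals into one solution. Define $\eta$ and $p^M$ by the first and third equations of (1), with zero initial values, and define $p^L$ by the second. Then $p^L$ is bounded and converges exponentially, so it is admissible. Each controller depends only on its own cost and input. We have therefore obtained a closed-loop solution for the unit costs $(r_j)$, and it satisfies (C1).

To obtain a solution that satisfies (C2) instead, apply the same construction to the shifted signals $\omega_j(t'+\cdot)$ and $\sigma_j(t'+\cdot)$. Each controller now starts from its state at time $t'$ of its test. The angles $\eta_{ij}(t)=\int_{t'}^{t'+t}(\omega_i-\omega_j)$ are uniformly smaller than $\bar\eta$ in magnitude when $t'$ is large.

In either case, the allocation with exactly the loads in $N_1$ on must be $\epsilon$-optimal. The allocation with exactly the loads in $N_2$ on has the same value of $\Omega$. Comparing the two, and letting the $r_j$ approach the stated values, gives

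$$
\epsilon\ge d\Big(\sum_{j\in N_1}\nu_j(w+a)-\sum_{j\in N_2}\nu_j(w)\Big).
$$

Add the same inequality with $N_1$ and $N_2$ exchanged. With $F=\sum_{j\in N_1\cup N_2}\nu_j$, this gives $2\epsilon\ge d\,(F(w+a)-F(w))$. Summing over $w,w+a,\dots,w+(k-1)a$ and using (12),

$$
2k\epsilon\ge d\big(F(w+ka)-F(w)\big)\ge2\lfloor n/2\rfloor(kad-2\epsilon).
$$

Dividing by $2k$ and letting $k\to\infty$ yields $\epsilon\ge\lfloor n/2\rfloor d^2/\mathcal D$. ∎

*Proof of Theorem 4:* Sort the loads so that $r_1\le\dots\le r_n$, and put $r_0=-\infty$ and $r_{n+1}=\infty$. Define $s^{(k)}$ and $\Omega_k$ for this order, as in the proof of Theorem 1. Let $k$ be the largest index in $N$ with $\Omega_{k-1}\ge r_k+a/2$, or $k=0$ if there is none. Then

$$
r_k-a/2\le\Omega_k<r_{k+1}+a/2 .
$$

Let $\lambda$ be the point of $[r_k,r_{k+1}]$ nearest to $\Omega_k$, so that $|\Omega_k-\lambda|\le a/2$. The vector $s^{(k)}$ minimizes the last sum in (8), which we denote by $L(\sigma)$. Any minimizer $\sigma^\circ$ of $J$ therefore satisfies $|\Omega(\sigma^\circ)-\lambda|\le a/2$.

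Give load $j$ the integer weight $\lfloor n\bar d_j/(\delta d)\rfloor$. The total weight is at most $n^2/\delta$. By adding the loads one at a time, dynamic programming finds, for every attainable weight, a vector of that weight that minimizes $L$. This takes $O(n^3/\delta)$ operations.

Let $\sigma'$ be the vector found for the weight of $\sigma^\circ$. Then $L(\sigma')\le L(\sigma^\circ)$. The total rounding error of any vector lies in $[0,\delta d]$, so $|\Omega(\sigma')-\Omega(\sigma^\circ)|\le\delta a$. By (8),

$$
J(\sigma')-J(\sigma^\circ)\le\frac{\mathcal D}2(\delta a^2+\delta^2a^2)\le\frac{\delta d^2}{\mathcal D}.
$$

Start from the computed vector of least cost and pass once through the loads. Turn on each load that is off and for which (9) is negative. Call the result $s$. Each such step lowers both $J$ and $\Omega$. Hence $s$ is $\delta d^2/\mathcal D$-optimal, and

$$
\Omega(s)\le r_j+\frac{\bar d_j}{2\mathcal D}<\omega^0_j\qquad\text{whenever }s_j=0 .
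$$

Solutions exist for all $t\ge0$, as in Proposition 1. If $s=\mathbf 1$, then $\sigma\equiv s$. Otherwise, apply Lemma 1(b) with $b=\min\{\omega^0_j:s_j=0\}$. Since $\bar\Omega\le\Omega(s)<b$, it shows that $\sigma-s$ is integrable. In both cases $x\to x^s$ by (P2). The fast relays then jump finitely often, and $f_j$ ends at $0$ whenever $s_j=0$. So $\sigma=s$ eventually, and the convergence is exponential. ∎
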